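# A Short Convergence Proof for Projective Bundle Methods and Bundle Progressive Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the linear convergence theorem of Atenas and Sagastizábal for the serious steps of projective bundle methods. The objective, restricted to a closed convex set, is lower semicontinuous, weakly convex and bounded below. It satisfies a subdifferential error bound and has properly separated isocost surfaces. The models are one-sided with quadratic accuracy, and the stepsizes stay in a compact interval of positive numbers. The proof evaluates one inequality at two points, and uses neither approximate subdifferentials nor the Brøndsted–Rockafellar theorem. We also reprove the convergence results for Bundle Progressive Hedging on feasible convex programs with compact scenario sets. For a tail of null steps, it suffices that the stepsizes are bounded away from zero and eventually nonincreasing.

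**Keywords:** Bundle methods, progressive hedging, weak convexity, error bounds, linear convergence.

**2020 Mathematics Subject Classification:** 90C30, 90C15, 65K05.

## 1. Introduction and motivation

A multistage stochastic program splits into one small problem per scenario once its non-anticipativity constraints are relaxed. The Progressive Hedging algorithm of Rockafellar and Wets [10] exploits this structure, using a fixed augmentation parameter. Atenas and Sagastizábal [1] allowed the parameter to vary by adding a descent test on the dual function. Their Bundle Progressive Hedging (BPH) algorithm belongs to a general family of projective bundle methods for weakly convex problems. The main theorem about this family, [1, Theorem 3.2], gives linear convergence of the serious steps under an error bound and a separation condition on critical values.

The proof in [1] adapts the theory of Atenas, Sagastizábal, Silva and Solodov [2], and imports several of its results. A model subgradient is first converted into an approximate subgradient of a convexified objective. Robinson's version of the Brøndsted–Rockafellar theorem [9] then supplies an auxiliary sequence. The increments, subgradients and function values of that sequence are estimated, and the estimates are carried back to the iterates.

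More recently, Xu, Li and Pong [12] treated the scheme without projection for level-bounded Kurdyka–Łojasiewicz functions. Their framework covers other exponents and other algorithms, and it too relies on approximate subgradients and the Brøndsted–Rockafellar theorem. Linear rates under growth conditions around minimizers can be found in [3] for convex functions, and in [7] for smooth weakly convex ones.

We propose to discard the subgradient information at the outset. Let $H$ be the objective, $w^k$ the iterate and $\delta_k$ the decrease predicted by the model. For a fixed $\mu>0$, we have
$$H(w^k)\le H(w)+\mu|w-w^k|^2+\delta_k\qquad\text{for all } w .$$
At a minimizer of $H+2\mu|\cdot-w^k|^2$, this inequality and the error bound place a critical point within $O(\sqrt{\delta_k})$ of $w^k$. At that critical point, the same inequality bounds the gap in function values by $O(\delta_k)$. A serious step gains a fixed fraction of $\delta_k$, so the rate is linear. The second evaluation is what shortens the proof, because no function value at an auxiliary point has to be followed along the iterations.

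The individual ingredients have precedents.

- Following nearby critical points until their value stabilizes is the method of Luo and Tseng [8], also used in [1, 2].
- Drusvyatskiy, Ioffe and Lewis [4, Corollary 5.7] bound the distance to critical points by the square root of the model decrease, using Ekeland's principle and two-sided models. Our distance estimate is a one-sided counterpart.
- Replacing Ekeland's principle by a penalized minimization is a classical finite-dimensional device [5].
- Bundle iterates are compared with exact proximal points in [3, 6, 7].

Our contribution is the reduction to the inequality above, and the resulting self-contained argument.

Section 2 introduces the stochastic program. Section 3 states the main theorem, whose complete proof is in Appendix A and needs nothing from the other sections. Section 4 identifies BPH as an instance of the general method, and Section 5 proves its convergence. Section 6 closes with a comparison.

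## 2. The Progressive Hedging setting

### 2.1. Notation and some definitions

All spaces are finite-dimensional, with an inner product $\langle\cdot,\cdot\rangle$ and induced norm $|\cdot|$. For a closed convex set $\mathcal M$, we write $P_{\mathcal M}$ for the projection and $i_{\mathcal M}$ for the indicator function. The distance to a set is $d(\cdot,\cdot)$, with $d(w,\emptyset)=+\infty$.

Scenario $s\in\{1,\dots,S\}$ has probability $p_s>0$, a convex cost $f_s:\mathbb R^n\to\mathbb R$ and a nonempty compact convex set $C_s$. On $\mathbb R^{nS}$ we use $\langle x,y\rangle=\sum_s p_sx_s^\top y_s$, and we put
$$f(x)=\sum_s p_sf_s(x_s),\qquad C=\prod_s C_s,\qquad R=\max_{x\in C}|x| .$$
The non-anticipative decisions form a linear subspace $\mathcal N$. We assume throughout that $C\cap\mathcal N\neq\emptyset$.

### 2.2. Primal and dual problems

The multistage program and its dual are
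$$\min_{x\in C\cap\mathcal N} f(x), \tag{1}$$
$$\min_{w\in\mathcal N^\perp}h(w),\qquad\text{where } h(w)=\max_{x\in C}\{-f(x)-\langle w,x\rangle\}. \tag{2}$$
The function $h$ is convex and $R$-Lipschitz. By its definition,
$$f(x)+h(w)\ge0\qquad\text{for } x\in C\cap\mathcal N,\ w\in\mathcal N^\perp. \tag{3}$$
Consequently, a feasible pair with $f(x)+h(w)\le0$ solves (1) and (2).

## 3. Projective bundle methods

In this section and in Appendix A, $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is a general function to be minimized over a set $\mathcal M$, and $H=h+i_{\mathcal M}$.

**Weak convexity and subgradients.** A function $H$ is *$\rho$-weakly convex*, for $\rho\ge0$, if $H+\frac\rho2|\cdot|^2$ is convex. If $H$ is also proper and lower semicontinuous (lsc), the usual subdifferentials coincide, and $\partial H(w)=\partial(H+\frac\rho2|\cdot|^2)(w)-\rho w$; see [11, Exercise 8.8 and Proposition 8.12]. Hence the set of critical points $\mathcal S=(\partial H)^{-1}(0)$ is described by
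$$\bar w\in\mathcal S\iff H(\bar w)\le H(w)+\tfrac\rho2|w-\bar w|^2\quad\text{for all }w. \tag{4}$$
By (4) and lower semicontinuity, $\mathcal S$ is closed. The only other fact we need is Fermat's rule [11, Theorem 10.1]: if $z$ minimizes $H+\psi$ with $\psi$ smooth, then $-\nabla\psi(z)\in\partial H(z)$.

**Assumptions.** These are the hypotheses of [1], where lower semicontinuity is part of the definition of (A4).

- **(A1)** $h$ is $\rho$-weakly convex.
- **(A2)** $\mathcal M$ is nonempty, closed and convex.
- **(A3)** $\inf H>-\infty$.
- **(A4)** $H$ is lsc, and there is $\eta>0$ such that any two points of $\mathcal S$ at distance less than $\eta$ have the same value of $H$.
- **(A5)** For each real $v\ge\inf H$ there are $\epsilon,\ell>0$ such that $d(w,\mathcal S)\le\ell|g|$ whenever $H(w)\le v$, $g\in\partial H(w)$ and $|g|<\epsilon$.

### 3.1. The algorithmic pattern and its convergence

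**Definition 3.1** (1QA models [1, 2]). Convex functions $\varphi_k:\mathbb R^N\to\mathbb R$ are *one-sided models with quadratic accuracy* $q\ge0$ at the points $w^k$ if
$$\varphi_k(w)\le H(w)-H(w^k)+\tfrac q2|w-w^k|^2\qquad\text{for all } w \text{ and } k. \tag{5}$$

Fix $m\in(0,1)$, $t_{\min}>0$ and a point $w^0$ with $H(w^0)$ finite. Iteration $k$ takes a model $\varphi_k$ and a stepsize $t_k\ge t_{\min}$, and computes
$$w^{k+\frac12}=w^k-t_kG^k,\quad G^k\in\partial\varphi_k(w^{k+\frac12}),\qquad \delta_k=-\varphi_k(w^{k+\frac12}), \tag{6a}$$
$$u^{k+1}=P_{\mathcal M}(w^{k+\frac12}). \tag{6b}$$
The step is *serious* if
$$H(u^{k+1})\le H(w^k)-m\delta_k, \tag{6c}$$
and then $w^{k+1}=u^{k+1}$. Otherwise the step is *null* and $w^{k+1}=w^k$.

As in [1], rates refer to the subsequence of serious steps. This is unavoidable for the general pattern: the constant model $\inf H-H(w^k)-1$ always produces a null step, and it can be used any number of times.

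**Theorem 3.2** (Linear convergence of serious steps). *Assume (A1)–(A5), and apply (6) with 1QA models. Suppose there are infinitely many serious steps, and that their stepsizes are at most $t_{\max}$. Delete the null steps and renumber. Then there are $w^*\in\mathcal S$, $r\in(0,1)$ and $c>0$ for which the following holds.*

*(i) The values $h(w^k)$ decrease monotonically to the critical value $h^*=H(w^*)$. For all large $k$, the errors $v^k=h(w^k)-h^*$ satisfy $v^{k+1}\le rv^k$.*

*(ii) For all large $k$,*
$$|w^k-w^*|\le c\sqrt r^{\,k},\qquad |w^{k+\frac12}-w^*|\le c(2-\sqrt r)\sqrt r^{\,k}.$$

This is [1, Theorem 3.2], without its restriction $q\le\rho$. The proof is in Appendix A.

## 4. Bundle progressive hedging

We return to (1)–(2), with $\mathcal M=\mathcal N^\perp$.

### 4.1. Statement of the algorithm

The following is the primal form of BPH [1, Algorithm 3], with zero stopping tolerance.

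**Algorithm 1 (BPH).** Choose $m\in(0,1)$, $t_{\min}>0$ and $(x^0,w^0)\in\mathcal N\times\mathcal N^\perp$. For $k=0,1,\dots$, choose $t_k\ge t_{\min}$ and perform these steps.

1. **Subproblems.** Compute, scenario by scenario,
$$x^{k+\frac12}=\arg\min_{x\in C}\Big\{f(x)+\langle w^k,x\rangle+\tfrac{t_k}2|x-x^k|^2\Big\}.$$
2. **Updates.** Set
$$x^{k+1}=P_{\mathcal N}(x^{k+\frac12}),\quad w^{k+\frac12}=w^k+t_k(x^{k+\frac12}-x^k),\quad u^{k+1}=w^k+t_k(x^{k+\frac12}-x^{k+1}).$$
3. **Stopping test.** Stop if $\delta_k\le0$, where
$$\delta_k=f(x^{k+\frac12})+\langle w^{k+\frac12},x^{k+\frac12}-x^k\rangle+h(w^k). \tag{7}$$
4. **Descent test.** If $h(u^{k+1})\le h(w^k)-m\delta_k$, set $w^{k+1}=u^{k+1}$ (serious step). Otherwise set $w^{k+1}=w^k$ (null step).

### 4.2. Relation with the general pattern

The next identification is due to [1, Section 4]. We include a direct verification.

**Proposition 4.1.** *The functions $\varphi_k(w)=h(w)-h(w^k)+\langle x^k,w\rangle$ are 1QA models with $q=0$. With these models and $G^k=x^k-x^{k+\frac12}$, the iterates of Algorithm 1 follow (6), and the two definitions of $\delta_k$ agree.*

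*Proof.* Since $x^k\in\mathcal N$, we have $\langle x^k,\cdot\rangle\le i_{\mathcal N^\perp}$, which gives (5).

The optimality condition in step 1 says that $x^{k+\frac12}$ minimizes $f+\langle w^{k+\frac12},\cdot\rangle$ over $C$. Thus $x^{k+\frac12}$ attains the maximum defining $h(w^{k+\frac12})$. It follows that (7) equals $-\varphi_k(w^{k+\frac12})$ and that $-x^{k+\frac12}\in\partial h(w^{k+\frac12})$. This proves (6a).

Finally, $u^{k+1}\in\mathcal N^\perp$ by induction, while
$$w^{k+\frac12}-u^{k+1}=t_k(x^{k+1}-x^k)\in\mathcal N. \tag{8}$$
This proves (6b), and step 4 is (6c). □

By (6a), $w^{k+\frac12}$ is the unique minimizer of $\varphi_k+\frac1{2t_k}|\cdot-w^k|^2$. The dual form [1, Algorithm 2] therefore generates the same iterates.

## 5. Convergence analysis of the algorithm

We recover [1, Theorems 5.1–5.3] from two estimates. Lemma A.1 gives the first, and substituting $w^{k+\frac12}=w^k-t_kG^k$ in (7) gives the second:
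$$t_k|G^k|^2\le\delta_k,\qquad f(x^{k+\frac12})+h(w^k)\le\delta_k+|w^k|\,|G^k|. \tag{9}$$

**Lemma 5.1** (Optimality in the limit). *Suppose that $\delta_k\to0$ and $w^k\to w^*$ along an infinite set $K$ of iterations. Then $w^*$ solves (2). The sequences $\{x^k\}_K$ and $\{x^{k+\frac12}\}_K$ are bounded and have the same accumulation points, all of which solve (1). Along both sequences, $f$ converges to the optimal value of (1).*

*Proof.* By (9), $x^k-x^{k+\frac12}\to0$ along $K$. Since $x^{k+\frac12}\in C$ and $x^k\in\mathcal N$, both sequences are bounded, and they share their accumulation points, which lie in $C\cap\mathcal N$. For any such point $x^*$, (9) gives $f(x^*)+h(w^*)\le0$. Hence $x^*$ and $w^*$ are optimal, by (3). The last assertion follows from boundedness and the continuity of $f$. □

### 5.1. Finite termination and infinitely many serious steps

**Theorem 5.2** (Finite termination). *If Algorithm 1 stops at iteration $k$, then $x^k=x^{k+\frac12}$ solves (1) and $w^k=w^{k+\frac12}$ solves (2).*

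*Proof.* By (9), $G^k=0$. Therefore $x^k=x^{k+\frac12}\in C\cap\mathcal N$, $w^k=w^{k+\frac12}$, and $f(x^k)+h(w^k)\le0$. □

**Theorem 5.3** (Serious steps). *Suppose that $h+i_{\mathcal N^\perp}$ satisfies (A5), that the set $K_s$ of serious iterations is infinite, and that $\{t_k\}_{K_s}$ is bounded. Then the conclusions of Theorem 3.2 hold with $w^*$ a solution of (2), and those of Lemma 5.1 hold with $K=K_s$.*

*Proof.* Conditions (A1) and (A2) are clear, and (A3) follows from (3). By convexity, critical points are minimizers, so (A4) holds. Thus Theorem 3.2 applies. The descent test and (A3) give $\delta_k\to0$ along $K_s$, so Lemma 5.1 applies as well. □

In [1, (23)], the error bound is restated in primal terms, as an equivalent of (A5). For that equivalence, the norm on its right-hand side must be read as $|x-P_{\mathcal N}x|$. We have used (A5) itself.

### 5.2. A tail of null steps

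**Theorem 5.4** (Null steps). *Suppose that Algorithm 1 does not stop and that, for all large $k$, the step is null, $w^k=\hat w$ and $t_{k+1}\le t_k$. Then $\hat w$ solves (2). The points $w^{k+\frac12}$ and $u^k$ converge to $\hat w$, and their $h$-values converge to the optimal value of (2). The conclusions of Lemma 5.1 hold along the whole sequence.*

*Proof.* Take $k\ge1$ large, and let $a_k\ge-h(\hat w)$ be the optimal value in step 1. By Pythagoras' theorem,
$$|x^{k+\frac12}-x^{k+1}|^2=|x^{k+\frac12}-x^k|^2-|x^{k+1}-x^k|^2 .$$
Using $x^{k+\frac12}$ as a trial point in the next subproblem, we obtain
$$a_{k+1}\le a_k-\tfrac{t_k}2|x^{k+1}-x^k|^2 .$$
Hence $x^{k+1}-x^k\to0$. The stepsizes are bounded, so (8) gives $u^{k+1}-w^{k+\frac12}\to0$.

Since $|x^k|\le R$, the model $\varphi_k$ is $2R$-Lipschitz. Since $\langle x^k,u^{k+1}\rangle=0$, failure of the descent test means that $\varphi_k(u^{k+1})>-m\delta_k$. Therefore
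$$0\le(1-m)\delta_k<\varphi_k(u^{k+1})-\varphi_k(w^{k+\frac12})\le2R\,|u^{k+1}-w^{k+\frac12}|\to0 .$$
Lemma 5.1 now applies. By (9), $|w^{k+\frac12}-\hat w|^2\le t_k\delta_k\to0$, and so $u^{k+1}\to\hat w$ too. Continuity of $h$ completes the proof. □

## 6. Final remarks

The proof of Theorem 3.2 draws only on the definitions, Fermat's rule, and the existence of a minimizer of a coercive lsc function. It yields the explicit ratio $r=1-m/\kappa$, with $\kappa$ given in (12) below. The upper bound on the stepsizes does not enter this ratio. Neither bounded iterates nor bounded level sets are assumed.

For BPH, the three possible outcomes all reduce to the estimates (9). In [1], the null steps are interpreted as a projected gradient method with eventually constant stepsize, and a convergence theorem for that method is invoked. Here they are treated by the classical descent argument for alternating minimization, which also covers nonincreasing stepsizes. The use of Lipschitz continuity in the failed descent test follows [1].

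## A. Convergence of the serious steps

### A.1. Two preliminary estimates

Put $\mu=\frac{\rho+q}2+\frac1{4t_{\min}}$.

**Lemma A.1.** *At every iteration of (6) with 1QA models,*
$$t_k|G^k|^2\le\delta_k, \tag{10}$$
$$H(w^k)\le H(w)+\mu|w-w^k|^2+\delta_k\qquad\text{for all }w. \tag{11}$$

*Proof.* By (5) and the subgradient inequality for $\varphi_k$ at $w^{k+\frac12}$,
$$H(w)-H(w^k)+\tfrac q2|w-w^k|^2\ \ge\ \varphi_k(w)\ \ge\ -\delta_k+t_k|G^k|^2+\langle G^k,w-w^k\rangle .$$
Taking $w=w^k$ gives (10). Completing the square shows that the last two terms sum to at least $-\frac1{4t_k}|w-w^k|^2$, which gives (11). □

In particular $\delta_k\ge0$, so $H(w^k)$ is nonincreasing. Let $\epsilon,\ell$ be the constants in (A5) for the level $v=H(w^0)$, and put
$$\kappa=1+(1+4\mu\ell)^2 . \tag{12}$$

**Lemma A.2.** *Assume (A1)–(A5). If $4\sqrt{\mu\delta_k}<\epsilon$, there is $\bar w^k\in\mathcal S$ such that*
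$$\mu|w^k-\bar w^k|^2\le\kappa\delta_k,\qquad |H(w^k)-H(\bar w^k)|\le\kappa\delta_k. \tag{13}$$

*Proof.* The function $H+2\mu|\cdot-w^k|^2$ is proper, lsc and coercive, so it has a minimizer $z$. By minimality and by (11) at $z$,
$$H(z)+2\mu|z-w^k|^2\le H(w^k)\le H(z)+\mu|z-w^k|^2+\delta_k .$$
Thus $H(z)\le H(w^0)$ and $\mu|z-w^k|^2\le\delta_k$. By Fermat's rule, $4\mu(w^k-z)\in\partial H(z)$, and this vector has norm at most $4\sqrt{\mu\delta_k}<\epsilon$. Hence (A5) gives a point $\bar w^k$ in the closed set $\mathcal S$ with $|z-\bar w^k|\le4\mu\ell|z-w^k|$. The triangle inequality yields
$$\mu|w^k-\bar w^k|^2\le(1+4\mu\ell)^2\delta_k=(\kappa-1)\delta_k .$$
Finally, by (4) and by (11) at $\bar w^k$,
$$-\mu|w^k-\bar w^k|^2\le H(w^k)-H(\bar w^k)\le\mu|w^k-\bar w^k|^2+\delta_k .$$
The last two displays prove (13). □

### A.2. Proof of Theorem 3.2

Null steps do not move $w^k$, so after renumbering, (6c) holds with $w^{k+1}=u^{k+1}$ for every $k$. By (A3), $\delta_k\to0$, and Lemma A.2 applies for all large $k$. Since $w^k\in\mathcal M$ and $P_{\mathcal M}$ is nonexpansive, (10) gives
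$$|w^{k+1}-w^k|\le|w^{k+\frac12}-w^k|\le\sqrt{t_{\max}\delta_k}. \tag{14}$$

By (13) and (14), $\bar w^{k+1}-\bar w^k\to0$. By (A4), $H(\bar w^k)$ is therefore equal to a constant $h^*$ for all large $k$. Put $v^k=H(w^k)-h^*$. The sequence $v^k$ is nonincreasing, and $|v^k|\le\kappa\delta_k\to0$ by (13), so $v^k\ge0$. For large $k$, the descent test now gives
$$0\le v^{k+1}\le v^k-m\delta_k\le rv^k,\qquad r=1-m/\kappa\in(0,1).$$

In particular, $m\delta_k\le v^k=O(r^k)$. Choose $c>0$ so that the right-hand side of (14) is at most $c(1-\sqrt r)\sqrt r^{\,k}$ for large $k$. Summing the geometric series shows that $w^k$ converges to a point $w^*$, with $|w^k-w^*|\le c\sqrt r^{\,k}$. Adding (14) once more gives
$$|w^{k+\frac12}-w^*|\le c(2-\sqrt r)\sqrt r^{\,k}.$$
Lastly, $\bar w^k\to w^*$ by (13). Hence $w^*\in\mathcal S$, and $H(w^*)=h^*$ by (A4). □
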